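# Limits of Hybrid Mechanisms: Bounding the Mixing Factor over All Strategyproof Components

Claude

*Autonomous unpublished manuscript*

## Abstract

A hybrid mechanism runs a manipulable assignment mechanism with probability $\beta$ and a strategyproof one otherwise. Mennle and Seuken showed that suitable hybrids are $r$-partially strategyproof for some $\beta>0$. We ask how large $\beta$ can be when the strategyproof component is chosen optimally. For $n$ agents, $m\ge n$ objects of unit capacity, and any fixed $r\in(1/2,1)$, we prove that the largest possible share of Probabilistic Serial is $\Theta(n^{-3/2})$. For $m=n$, no other ordinally efficient and envy-free mechanism admits a larger share. With unit capacities and fixed $r\in(0,1)$, the largest share is $\Theta(n^{-1})$ for the adaptive Boston mechanism if $m\ge 2n$, and $\Theta(n^{-2})$ for the naïve Boston mechanism if $n\le m=O(n)$. The upper bounds hold for every strategyproof component. The matching components are explicit and anonymous, but they are not ex-post efficient.

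## 1 Introduction

In the *assignment problem*, agents report rankings over indivisible objects, and a mechanism gives each agent one object without using money. The two best-known random mechanisms have different strengths. *Random Serial Dictatorship (RSD)* is strategyproof, while *Probabilistic Serial (PS)* is ordinally efficient and envy-free. With four or more agents, no mechanism has all three properties (Bogomolnaia and Moulin, 2001).

Mennle and Seuken (2013) proposed to compromise by means of *hybrids* $h^\beta=(1-\beta)\varphi+\beta\psi$, where $\varphi$ is strategyproof and $\psi$ is more efficient. They require $h^\beta$ to be *$r$-partially strategyproof*: truthful reporting must be dominant for every agent whose normalized utility is multiplied by at most $r$ from each choice to the next. For $\varphi=\mathrm{RSD}$ and every $r<1$, they proved that a positive *mixing factor* $\beta$ is possible when $\psi$ is PS or the *adaptive Boston mechanism (ABM)*. They also showed that this can fail for the *naïve Boston mechanism (NBM)*.

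Their work leaves the size of $\beta$ open. With four agents, four objects, and $r=3/4$, they computed that the share of PS can exceed 30%. In general, their proof guarantees a share of about $\varepsilon(1-r)$, where $\varepsilon$ is the smallest non-zero change in probability that a misreport can cause under $\varphi$. For RSD, the immediate estimate is $\varepsilon\ge 1/n!$.

One might hope that a better first component keeps the mixing factor constant as the market grows. In this paper we show that none does, and we determine the best rate of decay.

### 1.1 An Upper Bound for All Hybrids

Our first main result concerns $n$ agents, at least $n$ objects of unit capacity, and $r\in(1/2,1)$. For *every* strategyproof $\varphi$, an $r$-partially strategyproof hybrid of $\varphi$ and PS must have
$$\beta=O\!\left(\frac{1-r}{2r-1}\,n^{-3/2}\right).$$
For $m=n$, the same bound holds for every ordinally efficient and envy-free second component.

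The reason is that deterrence uses up capacity. A strategyproof mechanism can discourage an agent from demoting an object $x$ only by taking away some probability for $x$. Along a nested sequence of swaps, these amounts add up. We construct a preference profile at which $\Omega(n)$ agents each have $\Omega(n)$ nested swaps that demote the same object, and each swap gains $\Omega(n^{-1/2})$ under PS. A single unit of $x$ must then deter a total gain of $\Omega(\beta n^{3/2})$.

### 1.2 A Matching Construction

Our second main result shows that the exponent $3/2$ is correct. For any number of objects, any capacities, and any $r\in(0,1)$, we construct a strategyproof first component that admits a share $\Omega((1-r)n^{-3/2})$ of PS. It offers each agent random menus, which it derives from a run of PS without that agent and one other agent.

This component is not ex-post efficient, and we do not claim that the resulting hybrid improves on RSD. Its purpose is to locate the limit of the hybrid method.

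### 1.3 Hybrids with the Boston Mechanisms

The same tools apply to both Boston mechanisms (Table 1). The obstacle that Mennle and Seuken found for NBM disappears with another first component, but the admissible share remains small. For $m=2n$, all three rows of the table apply, and the three mechanisms have three different exponents.

| $\psi$ | Largest mixing factor | Range of $r$ | Upper bound holds for | Attained for |
|---|---|---|---|---|
| ABM | $\Theta(n^{-1})$ | $(0,1)$ | $m\ge n$ | $m\ge 2n$ |
| PS | $\Theta(n^{-3/2})$ | $(1/2,1)$ | $m\ge n$ | $m\ge n$ |
| NBM | $\Theta(n^{-2})$ | $(0,1)$ | $m\ge n$ | $n\le m=O(n)$ |

*Table 1: Results for unit capacities and fixed $r$, with the strategyproof component chosen optimally.*

**Organization of this paper:** Section 2 reviews related work, and Section 3 sets up the model. Section 4 develops general tools for bounding the mixing factor. Section 5 applies them to PS, and Section 6 to the Boston mechanisms. We conclude in Section 7.

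## 2 Related Work

The closest work is that of Mennle and Seuken (2013). They introduced partially strategyproof hybrids, gave sufficient conditions for a positive mixing factor, and showed how to compute the maximal factor for a given pair of components. Partial strategyproofness itself is developed in Mennle and Seuken (2021). We know of no earlier bound on the decay of the mixing factor that covers all first components.

Covering all of them matters because RSD is not the only candidate. Erdil (2014) and Basteck and Ehlers (2025) constructed other strategyproof, ex-post efficient mechanisms that treat equals equally. Brandt, Greger, and Romen (2023) exhibited a strategyproof, ex-post efficient mechanism that is not a mixture of deterministic mechanisms with these properties. Our upper bounds use only strategyproofness and feasibility.

Other work measures the incentives under PS itself. Kojima and Manea (2010) showed that truthful reporting becomes dominant for a given utility function when capacities are large. Wang, Wei, and Zhang (2020) bounded the factor by which an agent can increase its utility. Both papers compare runs of the eating algorithm, as we do in Lemma 3.

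Our construction borrows three ideas. Nissim, Smorodinsky, and Tennenholtz (2012) obtained truthfulness by mixing in a mechanism that strictly punishes misreports. Shende and Purohit (2020) built strategyproof assignment mechanisms from equal division and pairwise exchanges. Faltings (2005) balanced a budget by passing the surplus to an agent whose report is ignored. The exchanges of Shende and Purohit depend only on the reports of the two agents involved. Ours also depend on the remaining reports, which lets us concentrate deterrence on the swaps that need it.

## 3 Formal Model

A *setting* consists of a set $N$ of $n\ge2$ agents, a set $M$ of $m$ objects, and positive integer capacities $q_j$ with total $\bar q=\sum_jq_j\ge n$. In a *unit setting*, all capacities are 1, so $m\ge n$.

Each agent $i$ reports a strict order $P_i$ over $M$. A *mechanism* $\varphi$ maps each profile $\mathbf P=(P_i,P_{-i})$ to a non-negative matrix $(\varphi_{i,j}(\mathbf P))$ whose rows $\varphi_i(\mathbf P)$ sum to 1 and whose column $j$ sums to at most $q_j$. Appendix A describes PS, ABM, and NBM.

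A *top set* of an order consists of its first $k$ objects, for some $k$. A lottery *stochastically dominates* another at $P_i$ if it gives every top set of $P_i$ at least as much probability. A mechanism is *envy-free* if each agent's lottery always stochastically dominates every other agent's lottery at its own order. It is *ordinally efficient* if there is never a different feasible matrix that gives every agent a stochastically dominating lottery.

**Definition 1 (Partially Strategyproof; Mennle and Seuken, 2021).** Normalize utility functions so that $\min_j u(j)=0$. A utility function $u$ consistent with $P_i$ satisfies URBI($r$) if $u(b)\le r\,u(a)$ whenever $P_i:a\succ b$. A mechanism $\varphi$ is *$r$-partially strategyproof* if
$$\langle u,\ \varphi_i(P_i,P_{-i})-\varphi_i(P_i',P_{-i})\rangle\ge0$$
for all $i$, $P_i$, $P_i'$, $P_{-i}$, and all such $u$.

The case $r=1$ is *strategyproofness*. Equivalently, the truthful lottery stochastically dominates the lottery from every misreport.

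A *swap of type $(A;x,y)$* consists of an agent $i$, reports $P_{-i}$, and two orders
$$R:\ A\succ x\succ y\succ\cdots,\qquad R':\ A\succ y\succ x\succ\cdots$$
that differ only in the order of $x$ and $y$. Here $A$ is the set of objects ranked above both. For a second component $\psi$, we write
$$\Delta=\psi_i(R,P_{-i})-\psi_i(R',P_{-i}),\qquad \Delta(S)=\sum_{j\in S}\Delta_j .$$
The mechanism $\psi$ is *upper invariant* if $\Delta_a=0$ for every swap and every $a\in A$. PS, ABM, and NBM are upper invariant because their runs under $R$ and $R'$ coincide until $i$ has finished with $A$.

**Definition 2 (Optimal Mixing Factor).** Given a setting, a mechanism $\psi$, and $r\in(0,1)$, let $\beta^*(\psi,r)$ be the supremum of all $\beta\in[0,1]$ such that $h^\beta=(1-\beta)\varphi+\beta\psi$ is $r$-partially strategyproof for some strategyproof $\varphi$.

## 4 Bounding the Optimal Mixing Factor

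We first show that capacities limit the deterrence that a strategyproof mechanism can provide. We then construct strategyproof mechanisms that provide deterrence at prescribed swaps.

### 4.1 Limits on Deterrence

Fix a strategyproof $\varphi$, an agent $i$, and reports $P_{-i}$. Let $F(S)$ be the probability that $i$ receives an object from $S$ when $S$ is a top set of its report. This does not depend on the report, because strategyproofness applies in both directions between any two such reports.

If $i$ ranks $x$ directly after $A$, it receives $x$ with probability $F(x\mid A)=F(A\cup\{x\})-F(A)\ge0$. A swap of type $(A;x,y)$ therefore moves probability
$$d_i(A;x,y)=F(x\mid A)-F(x\mid A\cup\{y\})$$
from $x$ to $y$ and changes nothing else for $i$. We call $d_i$ the *response* of $\varphi$. Strategyproofness for the top set $A\cup\{x\}$ gives $d_i\ge0$. These observations restate the usual description of strategyproofness by swaps (Gibbard, 1977; Mennle and Seuken, 2021).

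**Lemma 1.** *Let $\varphi$ be strategyproof, let $\psi$ be upper invariant, and let $h^\beta$ be $r$-partially strategyproof with $r\in(0,1)$. For every swap of type $(A;x,y)$ in which $y$ is not last in $R$,*
$$(1-r)\,d_i(A;x,y)\ \ge\ \beta\,(-\Delta_x-r\Delta_y).$$

*Proof.* Let $R$ be the true order, and set $u(x)=1$ and $u(y)=r$. Going upward from $x$, assign the utilities $r^{-1},r^{-2},\dots$. Going downward from $y$, assign $\eta r^2,\eta r^3,\dots$ with $\eta\in(0,1)$, except that the last object gets 0. This function satisfies URBI($r$). Neither component changes the probabilities in $A$. As $\eta\to0$, the incentive constraint becomes $(1-\beta)(1-r)d_i+\beta(\Delta_x+r\Delta_y)\ge0$, which implies the claim. ∎

A sequence $(A_1,y_1),\dots,(A_p,y_p)$ is an *$x$-chain above $B$* if each $(A_l;x,y_l)$ is a swap type, $B\subseteq A_1$, and $A_l\cup\{y_l\}\subseteq A_{l+1}$ for all $l<p$.

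**Lemma 2.** *Let $\varphi$ be strategyproof, and fix a profile $\mathbf P$, an object $x$, and a set $I$ of agents. For each $i\in I$, let $B_i$ be the set of objects that $P_i$ ranks above $x$, and let $(A^i_l,y^i_l)_l$ be an $x$-chain above $B_i$. Then the responses at $P_{-i}$ satisfy*
$$\sum_{i\in I}\sum_l d_i(A^i_l;x,y^i_l)\le q_x .$$

*Proof.* Since responses are non-negative, $F(x\mid A)$ weakly decreases as $A$ grows. By telescoping, the inner sum is at most $F(x\mid B_i)=\varphi_{i,x}(\mathbf P)$. These probabilities sum to at most $q_x$. ∎

### 4.2 Construction of First Components from Menus

The next definition measures how far $\psi$ departs from strategyproof behavior at a single swap.

**Definition 3 (Defect).** The *defect* of $\psi$ at a swap of type $(A;x,y)$ is the smallest $\lambda\ge0$ such that $\Delta_x\ge-\lambda$, and $|\Delta(S)|\le\lambda$ for every top set $S$ of $R$ that contains $y$.

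**Definition 4 (Menu System).** A *menu system* gives each non-empty set $C\subseteq M$ a weight $w(C)\ge0$ such that
$$\sum_Cw(C)\le1\qquad\text{and}\qquad\sum_{C\ni j}w(C)\le\frac1n\quad\text{for all }j\in M.$$
We write $w[A;x,y]$ for the total weight of the menus that contain $x$ and $y$ and are disjoint from $A$.

These are exactly the menus whose best object changes in a swap of type $(A;x,y)$.

**Proposition 1.** *Let $\psi$ be upper invariant and let $\gamma\in(0,1]$. For all distinct agents $i$ and $s$, let $w^{i,s}$ be a menu system that depends only on the reports of the other $n-2$ agents. Suppose that*
$$w^{i,s}[A;x,y]\ge\gamma\lambda$$
*for every $s\ne i$ and every swap by $i$ of type $(A;x,y)$ with defect $\lambda$. Then $\beta^*(\psi,r)\ge\gamma(1-r)/12$ for all $r\in(0,1)$. If $\bar q\ge2n$, then $w^{i,s}$ may also depend on the report of $s$.*

*Proof Outline (formal proof in Appendix B.1).* All agents start from the same fixed lottery. For each menu, agent $i$ trades a small part of this lottery for its favorite object on the menu. Agent $s$ takes the other side of the trade, which its own report cannot influence. If $\bar q\ge2n$, spare capacity replaces $s$. We then undo an arbitrary misreport one swap at a time and show that no step lowers the agent's utility under the hybrid. ∎

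## 5 The Optimal Mixing Factor for Probabilistic Serial

### 5.1 An Impossibility Result

**Theorem 1.** *Consider a unit setting with $n\ge432$, and let $k=\lfloor\sqrt{n/432}\rfloor$. For every $r\in(1/2,1)$,*
$$\beta^*(\mathrm{PS},r)\le\frac{96\,(1-r)}{(2r-1)\,k^3}.$$

*Proof Outline (formal proof in Appendix B.2).* We construct $k$ groups of $k$ objects. The objects in a group run out simultaneously, and consecutive groups run out $\Theta(1/k)$ apart. Each object has a *trigger*: an agent who eats the trigger makes that object run out earlier by $\Omega(1/k)$.

List the $k^2$ objects group by group. For any object $y$ in the list, an agent can use triggers to make all earlier objects run out $\Omega(1/k)$ before $y$. It can then eat an amount $\delta=\Omega(1/k)$ of $y$ before turning to a common object $x$. Since $x$ has just one other eater, the delay costs only $\delta/2$ of $x$. These swaps form an $x$-chain of length $k^2$, and more than $4k^2$ agents have such a chain at the same profile. Lemmas 1 and 2 give the bound. ∎

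### 5.2 A Matching First Component

**Theorem 2.** *In every setting and for every $r\in(0,1)$,*
$$\beta^*(\mathrm{PS},r)\ge\frac{1-r}{12288\,n^{3/2}} .$$
*This bound is achieved with a first component that is anonymous, independent of $r$, and computable in polynomial time.*

*Proof Outline (formal proof in Appendix B.3).* Consider a swap by $i$. Let $\delta$ be the length of time during which $i$ eats $x$ under $R$ and $y$ under $R'$. We show that the defect is at most $\delta$.

Now run PS without $i$ and $s$. In this run, only $O(1/\delta)$ objects of $A$ can last until shortly before $x$ or $y$ runs out. Suppose that we discard the objects that run out before a suitable cutoff and sample the rest at a rate of order $\delta$. The resulting menu avoids $A$ with constant probability.

For the sampling rate $1/k$, it suffices to use either $k$ cutoffs spaced evenly in time or about $n/k$ cutoffs spaced evenly in the order of exhaustion. Summing $\min\{k,n/k\}$ over the powers of two gives $O(\sqrt n)$ cutoffs. This yields $\gamma=\Omega(n^{-3/2})$ in Proposition 1. ∎

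**Corollary 1.** *In unit settings, $\beta^*(\mathrm{PS},r)=\Theta(n^{-3/2})$ for every fixed $r\in(1/2,1)$. For $n\ge432$ and $r\in[3/4,1)$, it lies within absolute constant factors of $(1-r)n^{-3/2}$.*

### 5.3 Other Efficient and Fair Second Components

Replacing PS by another ordinally efficient and envy-free mechanism does not help. This follows from two known results.

**Fact 1 (Mennle and Seuken, 2021).** *A mechanism that is $r$-partially strategyproof for some $r>0$ is upper invariant.*

**Fact 2 (Hashimoto et al., 2014, Theorem 2).** *PS is the only mechanism that is ordinally efficient, envy-free, and upper invariant.*

Hashimoto et al. call the last property *weak invariance*: reordering the objects below $a$ does not change the agent's probability for $a$. This is equivalent to upper invariance, since any such reordering is a sequence of swaps below $a$.

**Corollary 2.** *Fix $r\in(1/2,1)$ and consider unit settings with $m=n$. Over all strategyproof $\varphi$ and all ordinally efficient, envy-free $\psi$, the largest mixing factor of an $r$-partially strategyproof hybrid is $\Theta(n^{-3/2})$.*

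*Proof.* If $\beta>0$, then $\psi=(h^\beta-(1-\beta)\varphi)/\beta$ is upper invariant by Fact 1. Hence $\psi=\mathrm{PS}$ by Fact 2, and Corollary 1 applies. ∎

## 6 Application to the Boston Mechanisms

### 6.1 Hybrids with ABM

**Theorem 3.** *Let $r\in(0,1)$.*

1. *In every unit setting with $n\ge4/r$, we have $\beta^*(\mathrm{ABM},r)\le 8(1-r)/(rn)$.*
2. *In every setting with $\bar q\ge2n$, we have $\beta^*(\mathrm{ABM},r)\ge(1-r)/(24n)$.*

*Proof Outline (formal proof in Appendix B.4).* When all agents have the same preferences, an agent has $\Omega(n)$ swaps that each yield a constant gain. The responses to these swaps sum to at most 1. Conversely, a swap contributes to the defect only if its two objects run out in the same round or in consecutive rounds. One menu for each pair of consecutive rounds therefore suffices. ∎

The condition $\bar q\ge2n$ holds, for example, once a dummy object of capacity $n$ is added to any setting.

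### 6.2 Hybrids with NBM

**Theorem 4.** *Let $r\in(0,1)$.*

1. *In every unit setting with $n\ge24$, we have $\beta^*(\mathrm{NBM},r)\le128(1-r)/(rn^2)$.*
2. *In every setting, every upper invariant $\psi$ has $\beta^*(\psi,r)\ge(1-r)/(12\,m\max\{m,n\})$.*

The proof is given in Appendix B.5. For unit settings with $m=O(n)$ and fixed $r$, NBM is thus the hardest upper invariant mechanism to include in a hybrid, up to a constant factor.

## 7 Conclusion

We have bounded the mixing factor of partially strategyproof hybrids over all choices of the strategyproof component. With unit capacities and fixed $r\in(1/2,1)$, the best share of PS has order $n^{-3/2}$. The substantial shares observed in small markets therefore cannot persist as such markets grow, whichever strategyproof mechanism replaces RSD. In the ranges given in Table 1, the best shares of ABM and NBM have order $n^{-1}$ and $n^{-2}$.

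Two questions remain open. First, our upper bounds apply to ex-post efficient first components, but our constructions are not ex-post efficient. We do not know whether an ex-post efficient first component can support an inverse-polynomial share of PS. Second, for ABM with $m=n$, Theorems 3 and 4 leave a gap between $n^{-2}$ and $n^{-1}$.

## References

Basteck, C., and L. Ehlers (2025). On (constrained) efficiency of strategy-proof random assignment. *Econometrica* 93.

Bogomolnaia, A., and H. Moulin (2001). A new solution to the random assignment problem. *Journal of Economic Theory* 100, 295–328.

Brandt, F., M. Greger, and R. Romen (2023). Towards a characterization of random serial dictatorship. arXiv:2303.11976.

Erdil, A. (2014). Strategy-proof stochastic assignment. *Journal of Economic Theory* 151, 146–162.

Faltings, B. (2005). A budget-balanced, incentive-compatible scheme for social choice. In *Agent-Mediated Electronic Commerce VI*. Springer.

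Gibbard, A. (1977). Manipulation of schemes that mix voting with chance. *Econometrica* 45, 665–681.

Hashimoto, T., D. Hirata, O. Kesten, M. Kurino, and M. U. Ünver (2014). Two axiomatic approaches to the probabilistic serial mechanism. *Theoretical Economics* 9, 253–277.

Kojima, F., and M. Manea (2010). Incentives in the probabilistic serial mechanism. *Journal of Economic Theory* 145, 106–123.

Mennle, T., and S. Seuken (2013). Hybrid mechanisms: Trading off strategyproofness and efficiency of random assignment mechanisms. arXiv:1303.2558.

Mennle, T., and S. Seuken (2021). Partial strategyproofness: Relaxing strategyproofness for the random assignment problem. *Journal of Economic Theory* 191. arXiv:1401.3675.

Nissim, K., R. Smorodinsky, and M. Tennenholtz (2012). Approximately optimal mechanism design via differential privacy. In *Proceedings of ITCS*.

Shende, P., and M. Purohit (2020). Strategy-proof and envy-free mechanisms for house allocation. arXiv:2010.16384.

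Wang, Z., Z. Wei, and J. Zhang (2020). Bounded incentives in manipulating the probabilistic serial rule. In *Proceedings of AAAI*. arXiv:2001.10640.

# APPENDIX

## A Mechanisms

### A.1 Probabilistic Serial Mechanism

During the time interval $[0,1]$, each agent eats its best non-exhausted object at speed 1. The amounts it eats are its probabilities. The same process can be run with any subset of the agents.

### A.2 Naïve and Adaptive Boston Mechanisms

A single priority order over the agents is drawn uniformly at random. In round $k$ of NBM, each unassigned agent applies to its $k$th choice. In each round of ABM, it applies to its best object that still has capacity. In both mechanisms, each object permanently accepts applicants in priority order until it is full.

## B Omitted Proofs

### B.1 Proof of Proposition 1

**The first component.** Let $v$ be the lottery with $v_j=q_j/\bar q$. Let $\mathbf 1_j$ be the unit vector of object $j$, and let $\mathrm{top}_i(C)$ be the best object of $C$ under $i$'s report. Define
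$$f^{i,s}=\sum_Cw^{i,s}(C)\,\bigl(\mathbf 1_{\mathrm{top}_i(C)}-v\bigr).$$
The entries of $f^{i,s}$ sum to 0 and satisfy $-v_j\le f^{i,s}_j\le1/n$.

If $\bar q\ge2n$, set
$$\varphi_i=v+\frac1{3(n-1)}\sum_{s\ne i}f^{i,s}.$$
Each row is a lottery, and column $j$ sums to at most $q_j/2+1/3\le q_j$.

If $\bar q<2n$, set
$$\varphi_i=v+\frac1{3(n-1)}\sum_{s\ne i}\bigl(f^{i,s}-f^{s,i}\bigr).$$
Here $1/n\le2v_j$, so $f^{i,s}_j-f^{s,i}_j\ge-3v_j$ and each row is a lottery. The exchanges cancel in the sum over agents, so column $j$ sums to $nv_j\le q_j$. By assumption, $f^{s,i}$ does not depend on $i$'s report.

In both cases, $i$'s report affects $\varphi_i$ only through the choices $\mathrm{top}_i(C)$. These have non-negative weights that $i$ cannot influence. Hence $\varphi$ is strategyproof, and at every swap
$$d_i(A;x,y)=\frac1{3(n-1)}\sum_{s\ne i}w^{i,s}[A;x,y]\ge\frac{\gamma\lambda}3. \tag{1}$$

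**Incentives under the hybrid.** Let $\beta=\gamma(1-r)/12$. Fix $i$, $P_{-i}$, a true order $P_i$, and a normalized $u$ that satisfies URBI($r$). Starting from any misreport, repeatedly swap the *last* adjacent pair whose order disagrees with $P_i$. Each step removes one inversion, so the process ends at $P_i$. It suffices to show that no step lowers $i$'s utility.

A step leads from $R':A\succ y\succ x\succ b_1\succ\dots\succ b_p$ to $R:A\succ x\succ y\succ b_1\succ\dots\succ b_p$. By the choice of the pair,
$$u(y)\le r\,u(x)\qquad\text{and}\qquad u(x)\ge u(b_1)\ge\dots\ge u(b_p)\ge0 .$$
Put $b_0=y$ and $S_l=A\cup\{x,b_0,\dots,b_l\}$. Since $\Delta$ vanishes on $A$ and sums to 0, summation by parts gives
$$\langle u,\Delta\rangle=\Delta_x\bigl(u(x)-u(y)\bigr)+\sum_{l=0}^{p-1}\Delta(S_l)\bigl(u(b_l)-u(b_{l+1})\bigr).$$
The first term is at least $-\lambda u(x)$. The same holds for the term with $l=0$ and, by telescoping, for the sum of the terms with $l\ge1$. Thus $\langle u,\Delta\rangle\ge-3\lambda u(x)$.

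By (1) and $1-\beta\ge3/4$, the step changes $i$'s utility under $h^\beta$ by at least
$$\lambda\,u(x)\left[(1-\beta)\frac{\gamma(1-r)}3-3\beta\right]\ge0. \qquad ∎$$

### B.2 Proof of Theorem 1

**The profile.** Put $G=16k$. We specify the beginning of each agent's order. All objects not named below form the *reserve*. Each agent continues its order with the reserve and then with all remaining objects. Agents not named below start with the reserve.

* *Timers.* For each $p\in\{1,\dots,2k-1\}\cup\{8k+1,\dots,9k\}$, timer $p$ consists of $G$ agents and $p$ objects of its own. Its agents rank these objects first, in a common order. They finish them at time $p/G$.

* *Cells.* For each $(c,l)\in\{1,\dots,k\}^2$, there are two objects, the trigger $b_{c,l}$ and the target $y_{c,l}$. Three agents serve this cell and no other:
  * a new agent starts with $b_{c,l}\succ y_{c,l}$;
  * a member of timer $8k+l$ continues with $b_{c,l}\succ y_{c,l}$ after its timer objects;
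  * a member of timer $k+c-l$ continues with $y_{c,l}$ after its timer objects.

  Each timer supplies at most $k\le G$ agents to cells.

* *The common object.* There is an object $x$ with a *guard*, which is a new agent who ranks it first.

* *Candidates.* There is a set $I$ of $4k^2+1$ new agents and a set $W$ of $3k^2$ objects in a fixed order. Each $i\in I$ has two further objects $z_i$ and $z_i'$, each with its own guard. Candidate $i$ starts with $W\succ z_i\succ z_i'\succ x$.

Call this profile $\mathbf P$. The number of named agents is at most $48k^2+k^2+1+3(4k^2+1)\le65k^2\le n$. The number of named objects is at most
$$11k^2+2k^2+1+3k^2+2(4k^2+1)\le27k^2\le n/16 .$$
The reserve thus has at least $15n/16$ objects and cannot be used up before time $15/16$. Until then, no agent eats an object that it ranks below the reserve. All events considered below occur by that time.

Call a cell *undisturbed* if only its three agents eat its objects. In an undisturbed cell, the two eaters of $b_{c,l}$ start at times $0$ and $1/2+l/G$. The trigger therefore runs out at
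$$\theta_l=\frac34+\frac l{2G}\le\frac{25}{32}.$$
One eater of $y_{c,l}$ starts at $(k+c-l)/G$, and two start at $\theta_l$. The target therefore runs out at
$$T_c=\frac13\left(1+\frac{k+c-l}G+2\theta_l\right)=\frac56+\frac{k+c}{3G}\le\frac78 .$$
An additional eater cannot delay the trigger. Moreover, counting only what the cell's three agents eat shows that, for $\eta\ge0$,
$$\text{if }b_{c,l}\text{ is gone by }\theta_l-\eta,\text{ then }y_{c,l}\text{ is gone by }T_c-\tfrac23\eta. \tag{2}$$

**The swaps.** Order the cells lexicographically. Fix a candidate $i$ and a cell $(c,l)$. Let $B_i=W\cup\{z_i,z_i'\}$, and let $A=A^i_{c,l}$ consist of $B_i$ and the triggers and targets of all earlier cells. Write $y=y_{c,l}$. Keeping $P_{-i}$ fixed, consider the order
$$R:\ z_i\succ z_i'\succ b_{c,1}\succ\dots\succ b_{c,l-1}\succ(\text{rest of }A)\succ x\succ y\succ\text{reserve}\succ\cdots,$$
and let $R'$ result from swapping $x$ and $y$. The two runs coincide until the time $t$ at which $i$ finishes $A$.

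**Claim 1.** *In both runs, only $i$ and the guard of $x$ can eat $x$ before time $15/16$. Furthermore,*
$$\frac34\le t\le T_c-\frac1{9G}.$$

*Proof.* Together with the respective guards, $i$ exhausts $z_i$ at time $1/2$ and $z_i'$ at time $3/4$. Hence $t\ge3/4$. The other $4k^2$ candidates exhaust $W$ at exactly time $3/4$. Each such candidate $i'$ then eats $z_{i'}$ with its guard until $7/8$, and $z'_{i'}$ with its guard until $15/16$. This proves the first statement.

For the upper bound on $t$, note that $B_i$ and all triggers are gone by $25/32<T_c-1/(9G)$. By (2), each target $y_{c',l'}$ with $c'<c$ is gone by $T_{c'}\le T_c-1/(3G)$.

It remains to consider $y_{c,l'}$ with $l'<l$. Put $\theta_0=3/4$. By time $\theta_{l'-1}$, all objects that $i$ ranks above $b_{c,l'}$ are gone. At that time, at most $2(\theta_{l'}-\theta_{l'-1})=1/G$ of $b_{c,l'}$ is left, and three agents eat whatever is left. This trigger is therefore gone by
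$$\theta_{l'-1}+\frac1{3G}=\theta_{l'}-\frac1{6G}.$$
By (2), $y_{c,l'}$ is gone by $T_c-1/(9G)$. ∎

**Claim 2.** *Under PS, this swap has $\Delta_x=\delta/2$ and $\Delta_y=-\delta$ for some $\delta\ge1/(12G)$.*

*Proof.* Under $R$, agent $i$ shares the remaining amount $1-t$ of $x$ with the guard. It receives $(1-t)/2$ and finishes at time $(1+t)/2\in[7/8,15/16]$. Until then, cell $(c,l)$ is undisturbed, so $y$ runs out at $T_c\le7/8$. Hence $i$ receives none of $y$.

Under $R'$, cell $(c,l)$ is undisturbed until time $t$. In an undisturbed cell, exactly $1/(3G)$ of $y$ is left at time $T_c-1/(9G)$. By Claim 1, at least this much is left at time $t$. At most four agents eat $y$, so $i$ receives an amount $\delta\ge1/(12G)$. It finishes $y$ at time $t+\delta\le T_c\le7/8$. It then shares $x$ with the guard, receives $(1-t-\delta)/2$, and finishes by time $15/16$. ∎

**Summation.** Let $\varphi$ be strategyproof, and let $(1-\beta)\varphi+\beta\,\mathrm{PS}$ be $r$-partially strategyproof. Lemma 1 and Claim 2 give
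$$(1-r)\,d_i(A^i_{c,l};x,y_{c,l})\ge\beta\left(r-\frac12\right)\frac1{192k}$$
for every candidate and every cell. For each $i\in I$, the $k^2$ pairs $(A^i_{c,l},y_{c,l})$ form an $x$-chain above $B_i$, and $B_i$ is exactly the set that $P_i$ ranks above $x$. Lemma 2 with $q_x=1$ yields
$$1-r\ \ge\ 4k^2\cdot k^2\cdot\frac{\beta(r-1/2)}{192k}\ =\ \frac{\beta(2r-1)k^3}{96}. \qquad ∎$$

### B.3 Proof of Theorem 2

For a run of the eating process, let $E_j(t)$ be the amount of $j$ eaten by time $t$. Let $\tau_j$ be the time at which $j$ runs out, with $\tau_j=1$ if it never does. An agent's total share of a non-empty top set $S$ of its report is $\max_{j\in S}\tau_j$. Furthermore,
$$\tau_j\le t+q_j-E_j(t)\qquad\text{for all }t\in[0,1]. \tag{3}$$
Indeed, (3) is trivial if $q_j-E_j(t)\ge1$. Otherwise some agent has started to eat $j$, and it continues until $\tau_j$.

**Lemma 3.** *Consider two runs with eaten amounts $E$ and $E'$, and let $D(t)=\sum_j|E_j(t)-E_j'(t)|$.*

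1. *If the second run arises from the first by removing two agents, then $E_j(t)\ge E_j'(t)$ for all $j$, and $D(t)=2t$.*
2. *Suppose that the runs differ only by a swap from $R$ to $R'$ by agent $i$. Let $\delta$ be the length of time during which $i$ eats $x$ in the first run and $y$ in the second. Then $|E_j(t)-E_j'(t)|\le\delta$ for all $j$ and $t$.*

*Proof.* Divide $[0,1]$ into finitely many intervals in whose interiors no agent changes objects and all signs $\sigma_j=\operatorname{sgn}(E_j-E_j')\in\{-1,0,1\}$ are constant. On such an interval, an agent who eats $j$ in the first run and $j'$ in the second contributes $\sigma_j-\sigma_{j'}$ to the slope of $D$.

This contribution is 0 if $j=j'$. If the agent's second report ranks $j$ above $j'$, then $j$ is exhausted in the second run only, so $\sigma_j=-1$. If its first report ranks $j'$ above $j$, then likewise $\sigma_{j'}=1$. In both cases the contribution is at most 0. A positive contribution thus requires that the first report has $j\succ j'$ and the second has $j'\succ j$.

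In statement 1, the common agents contribute at most 0, and each removed agent contributes at most 1. Hence $D(t)\le2t$. Since $\sum_j(E_j(t)-E_j'(t))=2t$, all differences are non-negative and $D(t)=2t$.

In statement 2, only $i$ can contribute a positive amount. It contributes at most 2, and only while it eats $x$ in the first run and $y$ in the second. Hence $D(t)\le2\delta$. The differences sum to 0, so each has absolute value at most $\delta$. ∎

Fix distinct agents $i$ and $s$, and let $\tau_j^0$ be the exhaustion times in the run without them.

**Lemma 4.** *Suppose that a swap by $i$ of type $(A;x,y)$ has defect $\lambda>0$ under PS. Then $|A|\le n$, and there are $t\ge0$ and $\delta\ge\lambda$ such that*
$$\min\{\tau^0_x,\tau^0_y\}\ge t+\delta\qquad\text{and}\qquad\sum_{a\in A}\max\{\tau_a^0-t,0\}\le2. \tag{4}$$

*Proof.* Let $E,\tau$ and $E',\tau'$ describe the runs under $R$ and $R'$. They coincide until the time $t$ at which $i$ finishes $A$. If $t=1$, or if $x$ or $y$ is gone at time $t$, they coincide throughout, which contradicts $\lambda>0$. Hence $t<1$, and the quantity in statement 2 of Lemma 3 is $\delta=\min\{\tau_x,\tau_y'\}-t>0$. All of $A$ is exhausted before time 1, so $|A|\le n$.

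If $\tau_j<\tau_j'$, then $E_j(\tau_j)=q_j$. By Lemma 3, $E_j'(\tau_j)\ge q_j-\delta$, and (3) gives $\tau_j'\le\tau_j+\delta$. By symmetry, $|\tau_j-\tau_j'|\le\delta$ for all $j$. A top set $S$ of $R$ that contains $y$ is also a top set of $R'$, so $|\Delta(S)|\le\delta$.

Agent $i$ receives $\tau_x-t$ of $x$ under $R$, and $\max\{\tau_x'-\tau_y',0\}$ under $R'$. Since $\tau_x'-\tau_y'\le(\tau_x+\delta)-(t+\delta)$, we have $\Delta_x\ge0$. Thus $\lambda\le\delta$.

Statement 1 of Lemma 3, applied to each of the two runs, gives $\tau_x^0\ge\tau_x\ge t+\delta$ and $\tau_y^0\ge\tau_y'\ge t+\delta$. Finally, let $E^0$ be the eaten amounts without $i$ and $s$. By (3) and Lemma 3,
$$\sum_{a\in A}\max\{\tau_a^0-t,0\}\le\sum_{a\in A}\bigl(q_a-E_a^0(t)\bigr)=\sum_{a\in A}\bigl(E_a(t)-E_a^0(t)\bigr)\le2t\le2. \qquad ∎$$

**The menu system.** Sort the objects by increasing $\tau^0_j$, breaking ties in a fixed way. Let $K$ be the smallest power of two with $K\ge n$, so that $\sqrt n<K<2n$. For each $k\in\{2,4,\dots,K\}$, we create *pools* $(T,k)$ as follows.

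* If $k\le\sqrt n$, take $T=\{j:\tau_j^0\ge l/k\}$ for each $l=1,\dots,k$.
* If $k>\sqrt n$, let $T$ consist of all but the first $lk$ objects, for each $l=0,\dots,\lfloor n/k\rfloor$.

Since $k<2n$, we have $\lfloor n/k\rfloor+1\le3n/k$. The number of pools, counted with multiplicity, is therefore at most
$$\sum_{k\le\sqrt n}k+\sum_{k>\sqrt n}\frac{3n}k\le2\sqrt n+6\sqrt n=8\sqrt n .$$

For each pool $(T,k)$, form a random menu by including each object of $T$ independently with probability $1/k$. Distribute a weight of $k/(16n^{3/2})$ according to the law of this menu, discarding the empty menu. Let $w^{i,s}$ be the sum of these weights over all pools.

The total weight is at most $8\sqrt n\cdot2n/(16n^{3/2})=1$. Each pool puts weight at most $1/(16n^{3/2})$ on the menus that contain a given object, for a total of at most $1/(2n)$. Thus $w^{i,s}$ is a menu system, and it does not depend on the reports of $i$ and $s$.

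**Claim 3.** *In the situation of Lemma 4, some pool $(T,k)$ satisfies $x,y\in T$, $|A\cap T|\le2k$, and $k\le4/\delta$.*

*Proof.* Let $k$ be the smallest power of two with $k\ge2/\delta$. Then $2\le k<4/\delta$. Note that $t+\delta\le1$ by (4).

*Case 1: $k\le\sqrt n$.* The interval $[t+\delta/2,\,t+\delta]$ has length at least $1/k$, so it contains a point $l/k$ with $1\le l\le k$. The corresponding set $T$ contains $x$ and $y$. Each object of $A\cap T$ contributes at least $\delta/2$ to the sum in (4). Hence $|A\cap T|\le4/\delta\le2k$.

*Case 2: $\sqrt n<k\le K$.* Let $p$ be the number of objects with $\tau_j^0<t+\delta$. These are exhausted before time 1, so $p\le n$. Take the set $T$ with $l=\lfloor p/k\rfloor$. It contains $x$ and $y$, and it contains fewer than $k$ objects with $\tau^0_j<t+\delta$. By (4), at most $2/\delta\le k$ objects of $A$ have $\tau^0_j\ge t+\delta$. Hence $|A\cap T|\le2k$.

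*Case 3: $k>K$.* The pool $(M,K)$ has the required properties, because $|A|\le n\le K<4/\delta$. ∎

The pool from Claim 3 gives
$$w^{i,s}[A;x,y]\ge\frac k{16n^{3/2}}\cdot\frac1{k^2}\left(1-\frac1k\right)^{2k}\ge\frac1{256\,k\,n^{3/2}}\ge\frac\lambda{1024\,n^{3/2}},$$
where we used $(1-1/k)^k\ge1/4$ for $k\ge2$. Proposition 1 with $\gamma=1/(1024n^{3/2})$ proves the bound.

The construction uses neither $r$ nor the agents' names. It requires $O(n^2)$ runs of the eating process. The $p$th best object of a pool $(T,k)$ is the best object of its random menu with probability $(1/k)(1-1/k)^{p-1}$. The first component can therefore be computed in polynomial time. ∎

### B.4 Proof of Theorem 3

**Statement 1.** Let $\mathbf P$ be the profile in which all agents report $o_1\succ\dots\succ o_m$, and fix an agent $i$. It receives each of $o_1,\dots,o_n$ with probability $1/n$.

For $k\in\{1,\dots,n-2\}$, let $i$ swap $x=o_k$ and $y=o_{k+1}$. It reaches round $k$ with probability $(n-k+1)/n$ and is then the only applicant to $y$. Thus $\Delta_x=1/n$ and $\Delta_y=-(n-k)/n$.

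The response of any strategyproof $\varphi$ to this swap is at most $\varphi_{i,o_k}(\mathbf P)$, so these responses sum to at most 1. If $h^\beta$ is $r$-partially strategyproof, Lemma 1 gives
$$1-r\ge\beta\sum_{k=1}^{n-2}\frac{r(n-k)-1}n=\beta\cdot\frac{n-2}n\left(\frac{r(n+1)}2-1\right)\ge\frac{\beta rn}8 .$$
The last step uses $n\ge4/r>4$.

**Statement 2.** Fix $i$, $P_{-i}$, and a priority order $\pi$. Run ABM without $i$, and let $e(j)$ be the round in which $j$ becomes full, with $e(j)=\infty$ if it never does. This run has at most $n-1$ rounds. For $k=1,\dots,n-1$, let
$$C_k=\{j:e(j)\in\{k,k+1\}\}.$$
Give weight $1/(2n)$ to each non-empty $C_k$, and average over $\pi$. Each object lies in at most two of the sets $C_k$. The result is therefore a menu system $w^i$ that depends only on $P_{-i}$.

Now add $i$, keeping $\pi$ fixed. As long as $i$ is rejected, the other agents' run is unchanged. If $i$ applies in round $k$ to an object with $e(j)>k$, it is accepted.

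Consider a swap of type $(A;x,y)$. Agent $i$'s outcomes under $R$ and $R'$ agree unless it reaches a first round $k$ at whose start all of $A$ is full, and $e(x),e(y)\ge k$. Suppose that this happens.

* If $i$ receives $x$ under $R'$, it was rejected by $y$ in round $k$, and $e(x)>k$. It then also receives $x$ under $R$. Averaging over $\pi$ gives $\Delta_x\ge0$.
* If $\max\{e(x),e(y)\}\ge k+2$, then $i$ receives an object of $\{x,y\}$ by round $k+1$ under both reports.
* Otherwise, $x,y\in C_k$ and $A\cap C_k=\emptyset$.

Let $S$ be a top set of $R$ that contains $y$. Whether $i$ receives an object of $S$ can depend on the swap only in the last situation. That situation has probability at most $2n\,w^i[A;x,y]$. Hence $\lambda\le2n\,w^i[A;x,y]$.

Since $\bar q\ge2n$, Proposition 1 applies with $w^{i,s}=w^i$ and $\gamma=1/(2n)$. ∎

### B.5 Proof of Theorem 4

**Statement 1.** Let the agents in $I=\{1,\dots,n-1\}$ report $o_1\succ\dots\succ o_m$, and let agent $n$ rank $o_n$ first. Put $x=o_1$.

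Fix $i\in I$ and an even $k$ with $2\le k\le(n-5)/4$. Let $A_k=\{o_n\}\cup\{o_2,\dots,o_{k-1}\}$ and $y=o_{k+1}$. Consider the order
$$R:\ o_n\succ o_2\succ\dots\succ o_{k-1}\succ x\succ y\succ\cdots,$$
in which $x$ has position $k$. Let $R'$ result from swapping $x$ and $y$.

Another agent takes $x$ in round 1, so $\Delta_x=0$. If $i$ is rejected in round 1, agent $n$ receives $o_n$. As long as $i$ is rejected, object $o_l$ with $l\le n-2$ goes in round $l$ to the agent with the $l$th highest priority in $I\setminus\{i\}$.

Under $R'$, agent $i$ receives $y$ whenever it reaches round $k$, since it is then the only applicant. Under $R$, it can receive $y$ only if it reaches round $k$. Suppose that agent $n$ and at least $k+1$ agents of $I\setminus\{i\}$ have priority over $i$. Then $i$ reaches round $k$ but does not receive $y$ under $R$. Hence
$$-\Delta_y\ge\frac12-\frac{k+1}{n-1}\ge\frac14 .$$

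Since $A_k\cup\{o_{k+1}\}\subseteq A_{k+2}$, these swaps form an $x$-chain above $\emptyset$. Its length is $\lfloor(n-5)/8\rfloor\ge(n-12)/8\ge n/16$ for $n\ge24$. Every agent in $I$ ranks $x$ first in the original profile. If $h^\beta$ is $r$-partially strategyproof, Lemmas 1 and 2 give
$$1-r\ge(n-1)\cdot\frac n{16}\cdot\frac{\beta r}4\ge\frac{\beta rn^2}{128}.$$

**Statement 2.** Give each two-element menu the weight $\gamma=1/(m\max\{m,n\})$. This is a menu system that does not depend on any report. For every swap, the menu $\{x,y\}$ gives $w[A;x,y]=\gamma$, and the defect is at most 1. Proposition 1 yields the bound. ∎
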